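# Fuzzy Fixed Point Clusters: Pearson Weights, Convergence and Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed Point Clusters are computed by iterating weighted least squares and weighted covariance estimation, with weights that decrease with the standardized residual. The iteration is known to converge for 0-1 weights. This paper determines the weight functions for which it always converges, for regression with at least two covariates and for location and scatter in at least three dimensions. The weights are assumed to have a finite second moment and to be tuned so that a normal distribution has a cluster.

If the weight function is a symmetric Pearson curve, such as the biweight or the Gaussian weight, then on every dataset with covariates in general position, every run converges unless the weighted estimates degenerate. For every other weight function, there are smooth distributions on whose large samples an open set of starts gives bounded, nondegenerate runs that never converge. For location and scatter, these distributions can be symmetric and unimodal. Moreover, with $m+2$ covariates or in dimension $m+3$, the iterates can be made to follow any prescribed smooth flow in a bounded part of $\mathbb R^m$, to any accuracy over all time windows of a given length.

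## 1 Introduction

A Fixed Point Cluster (FPC) is a part of a dataset that reproduces itself under outlier rejection. One estimates regression and scale from the part, discards all observations with large standardized residuals, and is left with the same part. Hennig (2000, 2003) developed the concept for clusterwise linear regression and proved that repeating these two steps leads to an FPC after finitely many iterations. Both the computation of FPCs and his consistency proof use this theorem.

Hennig (2000, Section 2 and Remark 5.5) proposed replacing rejection by gradual downweighting, which gives fuzzy clusters. He also outlined how the theory might be carried over to other definitions of FPCs. The first step is to find a statistic that the algorithm improves strictly. Fuzzy FPCs for multivariate location and scatter were introduced by Hennig (2005). They are the default of `fixmahal` in the R package `fpc`, whose documentation reports a convergence proof only for 0-1 weights.

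This paper shows exactly when that first step can be carried out, under the assumptions of Section 3.2 and apart from the lowest dimensions. As a function of the squared standardized residual $t$, the weight must be one of
$$(1-t/c)^a\,1[t\le c],\qquad e^{-t/c},\qquad (1+t/c)^{-a}.$$
For any other weight function, the algorithm can circle forever, and given enough dimensions it can imitate any flow. The failure occurs for i.i.d. data and from an open set of starting values.

Most of the literature on reweighting starts from a criterion function. Huber (1981, Section 7.8) treats fixed scale, as well as a convex criterion for simultaneous scale; see also Holland and Welsch (1977). For redescending losses, Miao, Zheng, Wang and Jiang (2026) enforce descent by backtracking in the scale step. The iteration studied here is specified without a criterion, but one is known in special cases. For Gaussian weights it is a version of Windham's (1995) procedure, whose monotonicity was shown by Fujisawa and Eguchi (2008). Related monotone iterations for Student-type likelihoods are due to Kent, Tyler and Vardi (1994) and Tian, Wong, Yang and Zhang (2025). The positive result below builds on these ideas.

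The main contribution is the converse, together with the universality theorem. Its form is suggested by results of Smale (1976) and Tao (2017) for other classes of dynamical systems.

Section 2 explains the mechanism. Section 3 contains the definitions and the classification, whose two halves are stated in Sections 4 and 5. Common weight functions are discussed in Section 6. Section 7 concludes, and Section 8 contains all proofs.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the maximum norm and $1[\cdot]$ an indicator. A superscript $+$ denotes the value after one iteration. $P_n$ is the empirical measure of $n$ observations. "Smooth" means infinitely differentiable.

## 2 Weights, scales and criterion functions

Consider regression with residuals $r_i$, error variance $\sigma^2$ and weights $w(t_i)$, where $t_i=r_i^2/\sigma^2$. Put $W(t)=\int_t^\infty w$. Three sums govern the iteration:
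$$\sum_i W(t_i),\qquad \sum_i t_iw(t_i),\qquad \sum_i (t_i-1)w(t_i).$$
For fixed $\sigma$, weighted least squares increases the first. The second is the derivative of the first with respect to $\log\sigma^2$. The third is the force that moves $\sigma$.

If $W(t)$, $tw(t)$ and $w(t)$ are linearly dependent, the three sums are tied together on every dataset. The regression step and the scale step then improve a common criterion.

If the three functions are independent, the data can be chosen so that, at a given scale, the sums vary as three unrelated functions of the slopes. Suppose the scale adjusts quickly to a small displacement $S(b)$ that depends on the slopes $b$. This tilts the surface that the slopes are climbing. They then move along a field
$$Y=\nabla U+S\,\nabla V, \tag{2.1}$$
where $U$, $V$ and $S$ can be chosen freely. Such fields include rotations, and a fast rotation in two coordinates can drive an arbitrary slow motion in the others.

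## 3 Fuzzy Fixed Point Clusters

### 3.1 Definition and algorithm

Observations are $z=(x',y')'$ with $x=(\xi',1)'$, $\xi\in\mathbb R^p$ and $y\in\mathbb R^d$. The parameter space $\Theta$ consists of the pairs $\theta=(\beta,\Sigma)$, where $\beta$ is a $(p+1)\times d$ matrix and $\Sigma$ is positive definite. Let
$$t_\theta(z)=(y-\beta'x)'\Sigma^{-1}(y-\beta'x).$$
The **regression setup** is $d=1$, with $\Sigma=\sigma^2$. The **Mahalanobis setup** is $p=0$, where $\beta'=\mu$ is a location vector.

Let $w:[0,\infty)\to[0,1]$ be a weight function.

**Fixed point algorithm (FPA):** Given $\theta_k$, obtain $\theta_{k+1}$ as follows.

**Step 1:** Put $w_i=w(t_{\theta_k}(z_i))$ for $i=1,\dots,n$.

**Step 2:** Put $\beta_{k+1}=(\sum w_ix_ix_i')^{-1}\sum w_ix_iy_i'$.

**Step 3:** Put $\Sigma_{k+1}=\sum w_i(y_i-\beta_{k+1}'x_i)(y_i-\beta_{k+1}'x_i)'\big/\sum w_i$.

Replacing sums by integrals with respect to a measure $P$ defines a map $F_P$, so the FPA iterates $F_{P_n}$. The value $F_P(\theta)$ is a smooth function of
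$$M_P(\theta)=\int w(t_\theta)\,zz'\,dP.$$
It is a well-defined element of $\Theta$ exactly when this matrix is finite and positive definite. Multiplying $P$ by a positive constant does not change $F_P$.

**Definition 3.1.** *A **fuzzy FPC** is the weight vector belonging to a fixed point of $F_{P_n}$. A run of the FPA **degenerates** if some $M_{P_n}(\theta_k)$ is singular or if $\det\Sigma_k\to0$.*

Degeneration has to be allowed for, since a few points can always be fitted exactly. The covariates are **in general position** if any $p+1$ of the $x_i$ are linearly independent. This is automatic in the Mahalanobis setup.

### 3.2 Assumptions on the weights

A weight function is called **admissible** if it is nonincreasing and left-continuous, $w(0)=w(0+)=1$, and
$$d\int_0^\infty t^{d/2-1}w(t)\,dt<\int_0^\infty t^{d/2}w(t)\,dt<\infty. \tag{3.1}$$

The finiteness says that $w(\|y\|^2)$ has a second moment on $\mathbb R^d$. It holds whenever gross outliers get weight zero.

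The first inequality says that a normal distribution has a cluster. Indeed, $(0,kI)$ is a fixed point for $\mathcal N(0,I)$ exactly when $t$ has mean $d$ under the density proportional to $t^{d/2-1}w(t)e^{-kt/2}$. This mean decreases strictly to zero as $k$ grows.

For $w=1[t\le c]$, condition (3.1) reads $c>d+2$. For $d=1$ this is the condition $c>3$ of Hennig (2000, Theorem 6.1). A constant consistency factor in Step 3 can be absorbed by rescaling the argument of $w$.

### 3.3 Pearson weights and the classification

**Definition 3.2.** *The **Pearson weights** are the following functions, where $c>0$:*
$$(1-t/c)^a\,1[t\le c]\quad(a\ge0),\qquad e^{-t/c},\qquad (1+t/c)^{-a}\quad(a>1).$$

As functions of the residual, these are symmetric curves of Pearson's system. The case $a=0$ is hard rejection. The next lemma is the familiar characterization of distributions with linear mean residual life (Hall and Wellner 1981).

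**Lemma 3.3.** *An admissible $w$ is a Pearson weight if and only if $W(t)$, $tw(t)$ and $w(t)$ are linearly dependent. Every Pearson weight satisfies*
$$W(t)=(A+Bt)\,w(t) \tag{3.2}$$
*for some $A>0$ and $B\ge-1$.*

**Theorem 3.4 (Classification).** *Fix either the regression setup with some $p\ge2$ or the Mahalanobis setup with some $d\ge3$. For an admissible $w$, the following are equivalent.*

1. *On every dataset with covariates in general position, every run of the FPA degenerates or converges to a fixed point.*
2. *$w$ is a Pearson weight.*

This follows from Theorems 4.1 and 5.2.

## 4 Convergence for Pearson weights

**Theorem 4.1 (Convergence).** *Let $p\ge0$ and $d\ge1$. Let $w$ be a Pearson weight with $W(d)>0$, and let the covariates be in general position. Then*
$$H(\theta)=\log\sum_{i=1}^nW(t_\theta(z_i))-\gamma\log\det\Sigma,\qquad \gamma=\frac{w(d)}{W(d)},$$
*is nondecreasing along every run from $\theta_1$ on. A run that does not degenerate satisfies $\sum_k\|\theta_{k+1}-\theta_k\|<\infty$ and converges to a fixed point. For hard rejection, it reaches the fixed point in finitely many steps.*

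The condition $W(d)>0$ follows from admissibility. Convergence for hard rejection is due to Hennig (2000, Theorem 3.2), with a degrees of freedom correction, and to Hennig and Christlieb (2002).

## 5 Arbitrary dynamics for the other admissible weights

Use the following coordinates $\theta=(b,s,e)$, with $b\in\mathbb R^q$ and $s\in\mathbb R$.

- In the regression setup, $q=p$. Here $b$ is the vector of slopes, $s=\log\sigma^2$, and $e$ is the intercept.
- In the Mahalanobis setup, $q=d-1$. Write $\log\Sigma_{jj}=s+b_j$ with $\sum b_j=0$, and identify this hyperplane isometrically with $\mathbb R^q$. The vector $e$ consists of the standardized means $\mu_j/\sqrt{\Sigma_{jj}}$ and the correlations.

The first result says that the FPA can act as an Euler scheme for any field of the form (2.1).

**Lemma 5.1 (Realization).** *In either setup, let $q\ge1$ and let $w$ be admissible but not a Pearson weight. Let $U,V,S$ be smooth functions on $\mathbb R^q$ and put $Y=\nabla U+S\nabla V$. Let $K\subset\mathbb R^q$ be compact and $\varepsilon>0$.*

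*There are a distribution $P$, a number $h\in(0,\varepsilon)$, a smooth function $s_*$ and numbers $\delta_1,\delta_2>0$ with the following property. For i.i.d. data from $P$, almost surely for all large $n$, the FPA step is defined on the compact set*
$$\mathcal T=\{b\in K,\ |s-s_*(b)|\le\delta_1,\ \|e\|_\infty\le\delta_2\}\subset\Theta$$
*and satisfies there*
$$\|b^+-b-hY(b)\|<\varepsilon h,\qquad |s^+-s_*(b^+)|<\delta_1,\qquad \|e^+\|_\infty<\delta_2. \tag{5.1}$$
*$P$ has a smooth, positive, rapidly decreasing density. In the Mahalanobis setup, this density is even in each $y_j$ and decreasing in each $|y_j|$.*

For $q\ge2$, put $m=q-2$ and let $u\in\mathbb R^m$ denote the last $m$ coordinates of $b$.

**Theorem 5.2 (Universality).** *In either setup, let $q\ge2$ and let $w$ be admissible but not a Pearson weight. Let $X$ be a smooth vector field on $\mathbb R^m$ with $X(u)=-u$ outside a bounded set, and let $\Phi$ be its flow. Let $L,T,\varepsilon>0$.*

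*There are a distribution $P$ with a density as in Lemma 5.1, numbers $h_0\in(0,\varepsilon)$ and $c_0>0$, and a nonempty open set $O$ with compact closure in $\Theta$, whose $u$-projection contains $\{\|u\|\le L\}$, such that the following holds. For i.i.d. data from $P$, almost surely for all large $n$, every run started in $O$ stays in $O$ and satisfies*

1. *$\|b_{k+1}-b_k\|\ge c_0$ for all $k$;*
2. *$\|u_{j+k}-\Phi_{kh_0}(u_j)\|\le\varepsilon$ for all $j\ge0$ and $0\le k\le T/h_0$.*

For $q=2$, only the first assertion has content. The condition on $X$ at infinity does not restrict its values on any given bounded set. For example, with five covariates, three of the slopes can follow the Lorenz equations in the sense of assertion 2.

**Corollary 5.3 (Non-existence of a criterion).** *Consider the samples of Theorem 5.2. If $w$ is continuous, no continuous function on $\Theta$, even one depending on the data, increases strictly at every FPA step with $\theta^+\ne\theta$. If $w$ takes finitely many values, every run from $O$ ends in a cycle of length greater than one.*

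**Remark 5.4.** The proofs tolerate any modification of the FPA step that tends to zero uniformly on $\mathcal T$. In particular, Lemma 5.1 and Theorem 5.2 remain true with the denominator $\sum w_i-p-1$ in Step 3.

## 6 Some common weight functions

**Example 6.1.** Tukey's biweight $(1-t/c)^2\,1[t\le c]$ satisfies the assumptions of Theorem 4.1 for $c>d$. It is admissible for $c>d+6$. Thus fuzzy FPCs can combine zero weight for gross outliers with a convergence guarantee. The theorem also covers the Welsch weight $e^{-t/c}$ and the Geman–McClure weight $(1+t/c)^{-2}$.

**Example 6.2.** The weight used by `fixmahal` equals 1 up to $c_1$, equals 0 beyond $c_2>c_1$, and is linear in between. It is an average of hard rejection weights, so it is admissible if $c_1\ge d+2$. It is not a Pearson weight. For $d\ge3$, the FPA with such a weight can therefore fail to converge on samples from a symmetric unimodal density.

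**Example 6.3.** Apart from hard rejection, Pearson weights are strictly decreasing wherever they are positive. Hence Theorem 5.2 applies to every admissible rule that gives full weight to a central region and intermediate weight to some other points. This includes Hampel's three-part rule and step functions with three or more levels.

The theorem also applies to admissibly tuned sine weights of Andrews. These have a simple zero at the rejection point but are not linear in $t$.

## 7 Conclusion

In the dimensions covered by Theorem 3.4, guaranteed convergence characterizes the Pearson weights among the admissible ones. A fuzzy FPC method that needs such a guarantee and a finite rejection point must use a power of $1-t/c$. Any other admissible weight, however close to one of these, permits arbitrary dynamics in the sense of Theorem 5.2.

The negative results are existence statements. The constructed iterations take small steps, no bound on the required sample size is given, and nothing is claimed about how often failure occurs in applications. The necessity of Pearson weights for regression with $p\le1$ and for the Mahalanobis setup with $d\le2$ is not decided here.

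## 8 Proofs

### 8.1 Proof of Lemma 3.3

Integration gives (3.2) for the three families, with $B=-1/(a+1)$, $B=0$ and $B=1/(a-1)$, respectively.

Conversely, $w$ and $tw$ are linearly independent, so any dependence has the form (3.2). If it holds almost everywhere, it holds everywhere by left-continuity and continuity at 0. Thus $A=W(0)>0$.

On $\{W>0\}$ we have $A+Bt>0$ and $W'=-W/(A+Bt)$. Solving this equation gives $w=e^{-t/A}$ if $B=0$, and $w=(1+Bt/A)^{-1-1/B}$ otherwise. The solution $W$ reaches zero only if $B<0$, and then at $t=-A/B$. Monotonicity of $w$ forces $B\ge-1$. ∎

### 8.2 Proof of Theorem 4.1

Consider a step $\theta\mapsto\theta^+$. Write $t_i$ and $t_i^+$ for the old and new squared standardized residuals, and $E$ for the mean with the old weights $w_i=w(t_i)$.

Step 3 of the FPA gives $Et^+=d$, so some $t_i^+\le d$. Hence, from $\theta_1$ on,
$$\sum w_i\ge w(d)>0,\qquad W(d)\le\sum W(t_i)\le nW(0). \tag{8.1}$$
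Only these iterates are considered below. Put
$$\Delta=\beta^+-\beta,\qquad G=Exx',\qquad \tilde\Sigma=\Sigma^++\Delta'G\Delta,\qquad \tau=Et=\operatorname{tr}(\Sigma^{-1}\tilde\Sigma).$$
By (3.2), $\gamma=1/(A+Bd)$ and $A+B\tau=\sum W(t_i)/\sum w_i\ge W(d)/n$.

**Part 1: $H$ increases.** We first show
$$\frac{\sum W(t_i^+)}{\sum W(t_i)}\ge\frac{W(d)}{W(\tau)}. \tag{8.2}$$

For hard rejection, this follows from $W(t_i)=w_i(c-t_i)$ and $W(t_i^+)\ge w_i(c-t_i^+)$. For $B=0$, the left side is $Ee^{(t-t^+)/A}\ge e^{(\tau-d)/A}$.

In the remaining cases, for $w_i>0$,
$$\frac{W(t_i^+)}{W(t_i)}=\max\left(\frac{A+Bt_i^+}{A+Bt_i},\,0\right)^{-1/B}.$$
This is a convex function of the inner ratio, which is positive if $B>0$. With weights $W(t_i)=w_i(A+Bt_i)$, the mean of that ratio is $(A+Bd)/(A+B\tau)$. Jensen's inequality gives (8.2).

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma^{-1}\Sigma^+$, and put $\tau_0=\sum\lambda_j\le\tau$. With $g(t)=\log W(t)+\gamma d\log t$, inequality (8.2) yields
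$$H(\theta^+)-H(\theta)\ge[g(d)-g(\tau)]+\gamma d\log\frac\tau{\tau_0}+\gamma\Big[d\log\frac{\tau_0}d-\sum_j\log\lambda_j\Big]. \tag{8.3}$$
The second term is nonnegative, and so is the third by concavity of the logarithm. The first is nonnegative because
$$g'(t)=\frac{\gamma A(d-t)}{t(A+Bt)}. \tag{8.4}$$

**Part 2: Compactness.** Suppose the run does not degenerate. By (8.1), $H(\theta_k)+\gamma\log\det\Sigma_k$ is bounded. Since $H(\theta_k)$ is nondecreasing and $\det\Sigma_k\not\to0$, it has a finite limit $H_*$, and $\det\Sigma_k$ is bounded away from zero.

By Cramer's rule and the Cauchy–Binet formula, a weighted least squares estimate is a convex combination of the exact fits through $p+1$ observations. Thus $\beta_k$ is bounded, and so is $\Sigma_k$. The run stays in a compact subset of $\Theta$.

Compare the least squares fit with the exact fit through the $p+1$ observations of largest weight. By (8.1), $\operatorname{tr}\Sigma^+$ is at most a constant times the next largest weight. At least $p+2$ weights therefore exceed a fixed positive number. By general position, $G$ is uniformly positive definite along the run.

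**Part 3: Convergence.** Below, $c_1$ and $c_2$ denote positive constants depending on the run. By compactness, (8.4) and strong concavity of the logarithm on bounded intervals, the right side of (8.3) is at least a positive constant times
$$(\tau-d)^2+(\tau-\tau_0)+\sum_j(\lambda_j-\tau_0/d)^2.$$
Here $\tau-\tau_0=\operatorname{tr}(\Sigma^{-1}\Delta'G\Delta)$ controls $\|\Delta\|^2$. Since $\tau-\tau_0$ is bounded, the three terms together also control $\sum(\lambda_j-1)^2$. Hence
$$H(\theta^+)-H(\theta)\ge c_1\|\theta^+-\theta\|^2. \tag{8.5}$$
For hard rejection, the run takes finitely many values, so (8.5) makes it eventually constant.

Otherwise $w$ is continuous and $H$ is $C^1$. Its gradients with respect to $\beta$ and $\Sigma^{-1}$ are
$$\frac{2G\Delta\Sigma^{-1}}{A+B\tau}\qquad\text{and}\qquad\frac{\Sigma}{A+Bd}-\frac{\tilde\Sigma}{A+B\tau}.$$
Both $\tilde\Sigma-\Sigma$ and $\tau-d$ are $O(\|\theta^+-\theta\|)$, so
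$$\|\nabla H(\theta)\|\le c_2\|\theta^+-\theta\|. \tag{8.6}$$

The rest is the argument of Absil, Mahony and Andrews (2005). The function $H$ is definable in the real exponential field, which is o-minimal (Wilkie 1996). It equals $H_*$ on the compact set of limit points of the run.

For such a function and set, the Kurdyka–Łojasiewicz inequality holds in the following form (Kurdyka 1998; Bolte, Sabach and Teboulle 2014, Lemma 6). There are $\delta>0$ and a continuous, concave, increasing function $\psi$ on $[0,\delta)$, which is $C^1$ on $(0,\delta)$ and has $\psi(0)=0$, such that
$$\psi'(H_*-H(\theta))\,\|\nabla H(\theta)\|\ge1$$
for all $\theta$ near that set with $0<H_*-H(\theta)<\delta$.

If $H(\theta_k)=H_*$ for some $k$, the run is constant from there on by (8.5). Otherwise, concavity, (8.5) and (8.6) give, for large $k$,
$$\psi(H_*-H(\theta_k))-\psi(H_*-H(\theta_{k+1}))\ge\frac{c_1}{c_2}\|\theta_{k+1}-\theta_k\|.$$
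Summation shows that the run has finite length. By Part 2, $F_{P_n}$ is defined and continuous at the limit, which is therefore a fixed point. ∎

### 8.3 Preparations for the proof of Lemma 5.1

Put $\chi(t)=(t-d)w(t)$. By Lemma 3.3 and its proof, $W$, $tw$ and $\chi$ are linearly independent, even modulo null sets. For a measure $\nu$, possibly signed and only locally finite, write
$$\nu[g]=\int g(t_\theta)\,d\nu,$$
regarded as a function of $\theta$.

We use the elementary fact that for linearly independent functions $f_1,\dots,f_l$, there are arguments $\omega_1,\dots,\omega_l$ such that the matrix $(f_i(\omega_j))$ is invertible. Three further observations are needed.

**(a)** We may assume that $U,V,S$ are finite linear combinations of functions $\cos(k'b+\phi)$ with $k\ne0$. Fourier series on a large cube approximate them, together with their gradients, uniformly on $K$. A constant term can be approximated by a cosine of low frequency.

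**(b)** Suppose that $M_P$ is continuous and positive definite on $\mathcal T$, and that $F_P$ satisfies (5.1) there. Since $\mathcal T$ is compact and the inequalities are strict, (5.1) also holds for every measure whose matrix $M$ is uniformly close enough to $M_P$ on $\mathcal T$. This does not require $P$ to be finite.

**(c)** If $P$ is a probability measure with finite second moments, then $M_{P_n}\to M_P$ uniformly, almost surely. Indeed, $w$ is a uniform limit of linear combinations of indicators $1[t\le c]$. The sets $\{t_\theta\le c\}$ are sublevel sets of quadratic polynomials and form a VC class. Their indicators, multiplied by a fixed integrable function, form a Glivenko–Cantelli class (van der Vaart and Wellner 1996, Sections 2.4 and 2.6).

It therefore suffices to find a density of the stated kind for which $F_P$ satisfies (5.1). In both setups we first construct an infinite measure. Fix $\delta>0$ such that $\delta\sup_K\|\nabla V\|<\varepsilon/2$.

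### 8.4 Proof of Lemma 5.1 for regression

Write $\alpha$ for the intercept and $r=y-\alpha-\xi'b$, so that $t=r^2e^{-s}$.

**Step 1: A normal cluster that stabilizes $\alpha$ and $s$.** Let
$$f(\kappa)=\frac{\int r^2w(r^2)e^{-\kappa r^2}dr}{\int w(r^2)e^{-\kappa r^2}dr}.$$
By (3.1), $f(0+)>1$. Also $f(\infty)=0$, and $f'<0$ because $-f'$ is a variance. Choose $\kappa$ with $f(\kappa)=1$.

Let $Q$ be the measure on $\{\xi=0\}$ with $y$-density proportional to $e^{-\kappa y^2}$, normalized by $Q[w]=1$ at $s=\alpha=0$. The substitution $y=\alpha+e^{s/2}v$ shows that the $Q$-integrals below are smooth in $(s,\alpha)$. By symmetry and differentiation,
$$\int wr\,dQ=-a_1\alpha+O(s^2+\alpha^2),\qquad Q[\chi]=-a_2s+O(s^2+\alpha^2), \tag{8.7}$$
where $a_1=2\kappa$ and $a_2=-\kappa f'(\kappa)>0$.

Weighting by the nonincreasing function $w(r^2)$ cannot increase the mean of $r^2$. Thus $1=f(\kappa)\le1/(2\kappa)$, so $0<a_1\le1$.

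At $\alpha=0$ we have
$$e^{3s/2}f(\kappa e^s)=\frac{\int y^2w(y^2e^{-s})\,dQ}{e^{-s/2}Q[w]}.$$
The numerator is nondecreasing in $s$, and the denominator is nonincreasing by the same substitution. Differentiating at $s=0$ gives $a_2\le3/2$. Hence $|1-a_1|<1$ and $|1-a_2|<1$.

**Step 2: Waves that prescribe three integrals.** For $k\ne0$ and $\omega>0$, let
$$\nu=\tfrac12\sum_{\pm}\delta_{\pm k/\omega}(d\xi)\cos(\phi\pm\omega y)\,dy,$$
where $\delta_{\pm k/\omega}$ are point masses. This measure is invariant under $(\xi,y)\mapsto(-\xi,-y)$. With $\hat g(\omega)=\int g(r^2)\cos(\omega r)\,dr$, substitution gives
$$\nu[g]=e^{s/2}\,\hat g(\omega e^{s/2})\cos(\omega\alpha)\cos(k'b+\phi). \tag{8.8}$$
At $s=\alpha=0$, moreover,
$$\int w\,\xi\xi'\,d\nu=kk'\,\frac{\hat w(\omega)}{\omega^2}\cos(k'b+\phi).$$

By (3.1), $g(r^2)$ is integrable for $g=W,tw,w$. The transforms of $W$, $tw$ and $\chi$ are therefore bounded, and they are linearly independent by Fourier uniqueness. The function $\hat w(\omega)/\omega^2$ is unbounded near zero, so it is independent of these three.

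We can thus combine four frequencies $\omega$ for each pair $(k,\phi)$. For any $f_1,f_2,f_3$ of the form in 8.3(a), this gives a finite combination $\nu(f_1,f_2,f_3)$ of waves such that, at $s=\alpha=0$ and for all $b$,
$$\nu[W]=f_1,\qquad \nu[tw]=f_2,\qquad \nu[\chi]=f_3,\qquad \int w\,\xi\xi'\,d\nu=0. \tag{8.9}$$

**Step 3: A positive measure.** Put
$$\nu_1=\nu(0,V,a_2S),\qquad \nu_U=\nu(U,0,0),\qquad \nu_V=\nu(V,0,0).$$
These involve finitely many values of $\xi$. Choose a symmetric, finitely supported measure $\Gamma$ on $\mathbb R^p$ whose atom at each of these values exceeds the supremum of the absolute $y$-density of $\nu_1$ there. By adding symmetric atoms, arrange that $\hat w(0)\int\xi\xi'\,d\Gamma=\Lambda I$ for some $\Lambda>0$.

Put $S_0=\Gamma(\mathbb R^p)\hat\chi(0)/a_2$. For small $\eta>0$, the measure
$$R_\eta=\Gamma\otimes dy+\nu_1+\eta(\nu_U-S_0\nu_V)$$
is positive. Define
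$$P^\eta=Q+\eta R_\eta,\qquad s_*=\eta(S+S_0),\qquad \delta_1=\delta_2=\delta\eta,\qquad h=\frac{\eta}{2\Lambda}.$$

**Step 4: One iteration.** All remainders below are uniform on $\mathcal T$ as $\eta\to0$. On this set, $s$ and $\alpha$ are $O(\eta)$.

The $y$-densities are bounded, and translation and dilation are continuous in $L^1$. Thus the entries of $M$ are continuous in $\theta$ for each component of $R_\eta$. For each component $\nu$, Fubini's theorem gives
$$\partial_s\nu[W]=\nu[tw],\qquad \nabla_b\nu[W]=2e^{-s}\int wr\xi\,d\nu.$$
The quantity $(\Gamma\otimes dy)[W]$ does not depend on $b$. Expanding the finitely many coefficients in (8.8) and using (8.9), we obtain
$$\int wr\xi\,dP^\eta=\frac\eta2\Big(s\nabla V+\eta\nabla U-\eta S_0\nabla V+o(\eta)\Big).$$

By symmetry, $\int w\xi\,dR_\eta$ and $\int wr\,dR_\eta$ vanish at $\alpha=0$. Together with (8.7) and (8.9), this gives
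$$\int w\xi\xi'\,dP^\eta=\eta(\Lambda I+o(1)),\qquad \int w\xi\,dP^\eta=o(\eta),\qquad P^\eta[w]=1+o(1),$$
$$\int wr\,dP^\eta=-a_1\alpha+o(\eta),\qquad P^\eta[\chi]=-a_2(s-s_*(b))+o(\eta).$$

The normal equations are $(\int wxx'\,dP^\eta)(\beta^+-\beta)=\int wrx\,dP^\eta$. After the slope equations are divided by $\eta$, their matrix tends to $\operatorname{diag}(\Lambda I,1)$. Therefore
$$b^+-b=h\Big(Y(b)+\frac{s-s_*(b)}\eta\nabla V(b)+o(1)\Big),\qquad \alpha^+=(1-a_1)\alpha+o(\eta).$$

Since $\beta^+-\beta=O(\eta)$, the scale step gives $e^{s^+-s}=1+P^\eta[\chi]/P^\eta[w]+O(\eta^2)$. Also $s_*(b^+)-s_*(b)=O(\eta^2)$. Hence
$$s^+-s_*(b^+)=(1-a_2)(s-s_*(b))+o(\eta).$$
These formulas show that $M_{P^\eta}$ is positive definite on $\mathcal T$ and that (5.1) holds for small $\eta$. Fix such an $\eta$.

**Step 5: Smoothing.** Multiply $P^\eta$ by $e^{-\varepsilon'y^2}$. By (3.1) and dominated convergence, the change in $M$ tends to zero uniformly on $\mathcal T$ as $\varepsilon'\to0$.

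Next convolve in $\xi$ with a centered normal distribution of small variance. A shift $\zeta$ of $\xi$ acts on the weights like the shift $\zeta'b$ of the intercept. For the damped measure, $M$ is bounded and continuous in $\theta$. This second change is therefore also uniformly small on $\mathcal T$.

After normalization, the density is smooth, positive and rapidly decreasing. Now 8.3(b) and (c) complete the proof. ∎

### 8.5 Proof of Lemma 5.1 for the Mahalanobis setup

Here rescalings of the coordinates take the place of translations, and the Mellin transform takes the place of the Fourier transform.

**Step 1: The diagonal iteration.** Let $P$ be invariant under sign changes of the coordinates, and let $e=0$. Then $e^+=0$. Put $\ell_j=s+b_j$ and $t_j=y_j^2\exp(-\ell_j)$, so that $t=\sum t_j$.

We have $\partial P[W]/\partial\ell_j=\int wt_j\,dP$. With $\nabla_b$ denoting the gradient within $\{\sum b_j=0\}$, this means
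$$\int wt_j\,dP=\frac{P[tw]}d+(\nabla_bP[W])_j.$$
Since $\ell_j^+-\ell_j=\log(\int wt_j\,dP/P[w])$, it follows that
$$\ell_j^+-\ell_j=\log\Big(1+\frac{P[\chi]}{d\,P[w]}\Big)+\log\Big(1+\frac{d\,(\nabla_bP[W])_j}{P[tw]}\Big). \tag{8.10}$$
The first term does not depend on $j$ and so does not affect $b$.

**Step 2: Waves.** Let $\tilde g(Z)=\int_0^\infty g(t)t^{Z-1}dt$. For $g=W,tw,w$, this converges absolutely when $0<\operatorname{Re}Z\le d/2$.

The function $\tilde\chi$ is continuous on $(0,d/2]$. It tends to $-\infty$ at zero and is positive at $d/2$ by (3.1). Choose $\kappa\in(0,1/2)$ with $\tilde\chi(d\kappa)=0$, and put
$$f_*(y)=\prod_j|y_j|^{2\kappa-1}.$$

For $k\in\mathbb R^d$ with $\sum k_j=0$ and $\omega\in\mathbb R$, put
$$\zeta_j=\kappa+i(k_j+\omega),\qquad Z=\sum_j\zeta_j=d(\kappa+i\omega).$$
A wave is now a measure $\nu$ with density $\operatorname{Re}\big(C\prod|y_j|^{2\zeta_j-1}\big)$, where $C\in\mathbb C$. Dirichlet's integral gives
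$$\nu[g]=\operatorname{Re}\Big(C\,\frac{\prod_j\Gamma(\zeta_j)}{\Gamma(Z)}\,\tilde g(Z)\exp(Zs+ik'b)\Big), \tag{8.11}$$
where $\Gamma$ denotes the gamma function. The gamma quotient is finite and nonzero.

By Fourier uniqueness in the variable $\log t$, the transforms of $W$, $tw$ and $\chi$ are linearly independent over $\mathbb C$ on the line $\operatorname{Re}Z=d\kappa$. Combine three values of $\omega$ for each $k$. For any $f_1,f_2,f_3$ of the form in 8.3(a), we obtain a finite sum $\nu(f_1,f_2,f_3)$ of waves with
$$(\nu[W],\nu[tw],\nu[\chi])=(f_1,f_2,f_3)\quad\text{at }s=0.$$
The ratio of a wave density to $f_*$ is bounded, and so is $y_j\partial_j$ applied to this ratio.

**Step 3: A background that stabilizes $s$.** Choose $\omega_0>0$ with $\tilde\chi(d(\kappa+i\omega_0))\ne0$. Let $Q$ be $f_*\,dy$ plus a wave with $k=0$ and $\omega=\omega_0$. By (8.11), no $Q[g]$ depends on $b$. For any $\rho>0$, the coefficient of the wave can be chosen, proportional to $\rho$, so that
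$$Q[\chi]=-\rho\exp(d\kappa s)\sin(d\omega_0s).$$
Let $N$ be the common value of $Q[tw]$ and $d\,Q[w]$ at $s=0$. Put $a=\rho d\omega_0/N$. Define
$$P^\eta=Q+\eta\,\nu(0,V,aNS)+\eta^2\nu(U,0,0).$$

Take first $\rho$ and then $\eta$ small. Then $0<a<1$, the density $f$ of $P^\eta$ is positive, and $L_j=y_j\partial_j\log f$ is uniformly close to $2\kappa-1$. We may therefore assume
$$\kappa\le1+L_j\le\kappa+\tfrac12<1. \tag{8.12}$$
In particular, $f$ decreases in each $|y_j|$.

**Step 4: One iteration with $e=0$.** Put $s_*=\eta S$, $\delta_1=\delta\eta$ and $h=d\eta^2/N$. Uniformly for $b\in K$ and $|s-s_*(b)|\le\delta_1$, formula (8.11) and $\partial_s\nu[W]=\nu[tw]$ give
$$\nabla_bP^\eta[W]=\eta s\nabla V+\eta^2\nabla U+o(\eta^2),\qquad P^\eta[\chi]=-aN(s-s_*(b))+o(\eta).$$
Both $P^\eta[tw]$ and $d\,P^\eta[w]$ tend to $N$. Substitution in (8.10) yields
$$b^+-b=h\Big(Y(b)+\frac{s-s_*(b)}\eta\nabla V(b)+o(1)\Big),$$
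$$s^+-s_*(b^+)=(1-a)(s-s_*(b))+o(\eta).$$
For small $\eta$, the first two inequalities of (5.1) thus hold on the compact set
$$\mathcal T_0=\{b\in K,\ |s-s_*(b)|\le\delta_1,\ e=0\}.$$

Let $E$ denote the mean under $w(t_\theta)\,dP^\eta$, normalized to total mass one. On $\mathcal T_0$ we have $Et_j=\exp(\ell_j^+-\ell_j)=1+O(\eta)$. By (8.12), we can fix $\eta$ so small that all the numbers
$$\frac{E(1+L_j)}{\sqrt{Et_j}},\qquad \frac{E\big(t_l(1+L_j)\big)}{\sqrt{Et_j\,Et_l}}\quad(j\ne l) \tag{8.13}$$
lie in a fixed compact subinterval of $(0,1)$.

**Step 5: Smoothing.** Put $\check y_j=(y_j^2+\varepsilon')^{1/2}$ and
$$f_{\varepsilon'}(y)=f(\check y)\exp(-\varepsilon'\|y\|^2).$$
This is a positive Schwartz function, even in each $y_j$ and decreasing in each $|y_j|$.

As $\varepsilon'\to0$, the functions $f_{\varepsilon'}$ and $y_j\partial_jf_{\varepsilon'}$ converge almost everywhere to $f$ and $y_j\partial_jf$. Both are bounded in absolute value by a constant times $f$. On $\mathcal T_0$, the function $(1+t)w(t)$ has a common $f$-integrable majorant by (3.1).

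Dominated convergence therefore shows that $M$ and the numbers (8.13), computed for $f_{\varepsilon'}$, converge uniformly on $\mathcal T_0$. Fix $\varepsilon'$ so small that the conclusions of Step 4 persist. Let $P$ have density proportional to $f_{\varepsilon'}$. From now on, $E$ and $L_j$ refer to $P$.

**Step 6: Means and correlations contract.** The substitution $y=\mu+\Sigma^{1/2}v$ moves the parameters from $w$ into the Schwartz density, so $F_P$ is smooth. Distinct coordinates of $e$ transform by distinct characters of the group of sign changes. Hence $\partial e^+/\partial e$ is diagonal at $e=0$.

To compute its entries, rescale the coordinates so that $\Sigma=I$. This does not change $t_j$ or $L_j$. The substitution $y=v+\mu$ gives
$$\frac{\partial\mu_j^+}{\partial\mu_j}=1+EL_j.$$

For the correlation $\varrho$ of coordinates $j$ and $l$, substitute $y_j=v_j+\varrho v_l$ and leave the other coordinates unchanged. This shear has determinant one and produces the required $\Sigma$ up to $O(\varrho^2)$. Differentiating the weighted mean of $(v_j+\varrho v_l)v_l$, including the density, gives
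$$\frac{\partial\Sigma_{jl}^+}{\partial\varrho}=Et_l+E(t_lL_j).$$

After division by the new standard deviations, the diagonal entries are exactly the numbers (8.13). By compactness, there are $\lambda<1$ and $\delta_2>0$ such that $\|e^+\|_\infty\le\lambda\|e\|_\infty$ on $\mathcal T$. Decreasing $\delta_2$ if necessary, the first two inequalities of (5.1) extend from $\mathcal T_0$ to $\mathcal T$ by continuity. Now apply 8.3(b) and (c). ∎

### 8.6 Proof of Theorem 5.2

Enlarge $L$ so that $X(u)=-u$ for $\|u\|\ge L$. Let $\varepsilon_1\in(0,1/4)$ be small; its choice at the end depends only on $X,L,T,\varepsilon$. The proof uses a standard averaging corrector (see Sanders, Verhulst and Murdock 2007).

**Step 1: A periodic potential with mean drift $X$.** For an angle $\phi$ and small $\delta>0$, put
$$G_1(\phi,u)=\sum_{j=1}^m\Big(\frac{X_j(u)}j\cos j\phi+u_j\sin j\phi\Big),\qquad G=\delta G_1+\frac{\delta^2}2\,u'X(u).$$
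In this step, subscripts on $u$ and $X$ denote coordinates. Write $\langle\cdot\rangle$ for the mean over $\phi$, and $G_\phi=\partial_\phi G$. Orthogonality gives $\langle\nabla_uG_1\rangle=0$ and
$$\langle\partial_\phi G_1\,\nabla_uG_1\rangle=\tfrac12\Big(\sum_ju_j\nabla X_j-X\Big).$$
On the other hand,
$$\tfrac12\nabla(u'X)=\tfrac12\Big(\sum_ju_j\nabla X_j+X\Big).$$
Expanding in $\delta$, uniformly for $\|u\|\le L+4$, we obtain
$$D(u):=\frac{\langle\nabla_uG/(1+G_\phi)\rangle}{\langle1/(1+G_\phi)\rangle}=\delta^2X(u)+O(\delta^3).$$
Fix $\delta$ such that $|G_\phi|\le1/4$ and $\|\delta^{-2}D-X\|\le\varepsilon_1/2$ on this set. By the definition of $D$, the function
$$C(\phi,u)=\int_0^\phi\frac{D(u)-\nabla_uG(\vartheta,u)}{1+G_\phi(\vartheta,u)}\,d\vartheta$$
is smooth and $2\pi$-periodic in $\phi$. For $m=0$, all these objects are zero.

**Step 2: A field of the form (2.1).** For $0<\rho<1/4$, write
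$$b=(b^{(1)},b^{(2)},u)=(\rho R\cos\phi,\ \rho R\sin\phi,\ u).$$
Let $K=\{|R-1|\le\rho,\ \|u\|\le L+3\}$. Near $K$, define
$$U=\rho^2\Big(G(\phi,u)-\tfrac14(R^2-1)^2\Big)-b^{(1)}b^{(2)},\qquad S=2b^{(1)},\qquad V=b^{(2)},$$
and extend $U$ smoothly to $\mathbb R^q$. The term $-b^{(1)}b^{(2)}$ and the term $S\nabla V$ together contribute the rotation $(-b^{(2)},b^{(1)},0)$ to $Y$. Thus $\dot b=Y(b)$ reads
$$\dot R=R(1-R^2),\qquad \dot\phi=1+\frac{G_\phi}{R^2},\qquad \dot u=\rho^2\nabla_uG.$$
On $K$ we have $\dot\phi\ge1/2$, and therefore $\|Y\|\ge3\rho/8$.

Put $\pi(b)=u+\rho^2C(\phi,u)$. On $K$, its derivative along $Y$ is
$$\rho^2\Big(\nabla_uG+\partial_\phi C\,\big(1+G_\phi/R^2\big)+O(\rho^2)\Big)=\rho^2\big(D(u)+O(\rho)\big).$$
Fix $\rho$ so small that, on $K$, this derivative is within $\rho^2\delta^2\varepsilon_1$ of $\rho^2\delta^2X(\pi)$, and $\|\pi-u\|\le\varepsilon_1$.

**Step 3: The runs.** Apply Lemma 5.1 to $Y$ and $K$ with a tolerance $\varepsilon_2$, chosen small after $\rho$. Put $h_0=h\rho^2\delta^2$. Since $h<\varepsilon_2$, Taylor's formula and (5.1) give, for each FPA step from $\mathcal T$,
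$$R^+-1=(R-1)\big(1-hR(1+R)\big)+h\,O(\varepsilon_2), \tag{8.14}$$
$$\|\pi^+-\pi-h_0X(\pi)\|\le2\varepsilon_1h_0. \tag{8.15}$$

Let $O$ be the open set given by
$$|R-1|<\rho,\quad \|u\|<L+3,\quad \|\pi\|<L+1,\quad |s-s_*(b)|<\delta_1,\quad \|e\|_\infty<\delta_2.$$
It is contained in $\mathcal T$, and its $u$-projection contains $\{\|u\|\le L\}$. For small $\varepsilon_2$, it is invariant:

- By (8.14), $|R^+-1|\le(1-h)\rho+h\,O(\varepsilon_2)<\rho$.
- On $O$ we have $\|u\|<L+1+\varepsilon_1$, so a small step preserves $\|u\|<L+3$.
- If $\|\pi\|\le L$, a small step preserves $\|\pi\|<L+1$. Otherwise $X(\pi)=-\pi$, and (8.15) gives $\|\pi^+\|\le(1-h_0)(L+1)+2\varepsilon_1h_0<L+1$.
- The conditions on $s$ and $e$ are preserved by (5.1).

For $\varepsilon_2\le\rho/8$, (5.1) also gives $\|b^+-b\|\ge h\rho/4$. This proves assertion 1.

The field $X$ is globally Lipschitz. Hence (8.15) and the discrete Gronwall inequality give
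$$\|\pi(b_{j+k})-\Phi_{kh_0}(\pi(b_j))\|\le C_1(\varepsilon_1+h_0)\qquad(kh_0\le T),$$
where $C_1$ depends only on $X,L,T$. Since $\|\pi-u\|\le\varepsilon_1$, the same bound holds for $u$ with a larger constant of this kind. Choosing $\varepsilon_1$ and $\varepsilon_2$ small proves assertion 2.

Finally, samples from a density have covariates in general position almost surely, and runs in $O$ do not degenerate. This completes the proof of Theorem 3.4 as well. ∎

### 8.7 Proof of Corollary 5.3

If $w$ is continuous, $F_{P_n}$ is continuous on $\mathcal T$. Let $\theta_*$ be a limit point of a run from $O$. By assertion 1 of Theorem 5.2, $F_{P_n}(\theta_*)\ne\theta_*$. A continuous function that is nondecreasing along the run takes the same value at $\theta_*$ and at $F_{P_n}(\theta_*)$. It therefore does not increase strictly at this step.

If $w$ takes finitely many values, there are finitely many weight vectors, and each determines the next iterate. Every run from $O$ is then eventually periodic, and assertion 1 excludes period one. ∎
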